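# Stable Phase Retrieval in Dynamical Sampling: The Optimal Number of Sampling Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** A signal in $\mathbb C^d$ evolves under a known matrix $A$ and is observed without phases by $K$ fixed sampling vectors. For every matrix and every time horizon, we determine up to constant factors how many sampling vectors are needed for phase retrieval with bounded condition number. The answer is $m+\log d$. Here $m$ is the largest number of eigenvalues in a sector of angle $2\pi/T$, and $T$ is the time during which the powers of $A$ and their inverses stay bounded. No diagonalizability or genericity is assumed. The bound is attained by Gaussian sampling vectors, for which a convex program recovers all signals. We also show that the best condition number attainable with $K$ sampling vectors, over all matrices and horizons, is of order $d^{1/K}$ up to a factor $(\log d)^{2/K}$. In particular, polarization with a bounded number of sampling vectors is never stable uniformly in the dimension.

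## 1 Introduction

Phase retrieval asks for the reconstruction of a signal from the moduli of linear measurements. For finite frames, its uniqueness and stability have been studied at length, see [4, 5, 24]. Dynamical sampling [1] generates frames by letting the signal evolve. Its promise is that time can replace space: a few sensors that are read often should do the work of many sensors that are read once. We determine how far this promise holds when the phases are lost and the recovery has to be stable.

Let $A\in\mathbb C^{d\times d}$, and let $\Phi=[\phi_1|\dots|\phi_K]$ contain the sampling vectors. The signal $x\in\mathbb C^d$ is observed through the entrywise moduli of
$$\mathcal Ox:=\big(\langle x,A^\ell\phi_k\rangle\big)_{\ell=0,\,k=1}^{L-1,\,K}.$$
Put $\operatorname{dist}(x,y):=\min_{|\omega|=1}\|x-\omega y\|$, and let $\alpha,\beta$ be the optimal constants in
$$\alpha\operatorname{dist}(x,y)\le\big\||\mathcal Ox|-|\mathcal Oy|\big\|\le\beta\operatorname{dist}(x,y).\tag{1.1}$$
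The condition number is $\operatorname{cond}(A,\Phi,L):=\beta/\alpha$, and it is infinite if $\alpha=0$. Xia, Xu and Xu [24] showed that no complex frame has a condition number below $\kappa_0:=(1-\pi/4)^{-1/2}\approx2.159$.

Earlier work on phase retrieval in dynamical sampling is mainly about uniqueness. The real case is treated in [2, 18, 20], and Schrödinger evolutions on graphs in [17]. Our starting point is the paper [7] of Beinert and Hasannasab. They set the goal of stable complex recovery and prove uniqueness from three sampling vectors by polarization, but do not estimate the condition number. Their sequel [8] uses one sampling vector and $d^2$ samples, with error bounds that depend on the separation of the spectrum. To our knowledge, it has remained open which systems allow stable phase retrieval from few sampling vectors.

Our main result, Theorem 5.1, answers this question for all matrices. Let $T_\gamma\le L$ be the time during which the singular values of $A^\ell$ stay in $[1/\gamma,\gamma]$. Let $m_\gamma$ be the largest number of eigenvalues in a sector of angle $2\pi/T_\gamma$. Then, with absolute constants,
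$$K\ge c\,\frac{m_\gamma+\log d}{\log\gamma}\quad\text{is necessary for condition number }\gamma/2,$$
$$K\ge C\,(m_\gamma\log\gamma+\log d)\quad\text{is sufficient for condition number }4\gamma^2 .$$
For normal matrices, the optimal number has order $m_2+\log d$ at every prescribed condition number above $\kappa_0$ (Theorem 5.2). If $K$ is fixed while the matrix and the horizon are free, the best condition number lies between $c(d/\log^2d)^{1/K}$ and $Cd^{1/K}$ (Theorem 5.5). With phases, a single sampling vector can generate an orthonormal basis, so this obstruction is caused by the loss of the phase.

The closest stability results concern special measurements. Lower bounds for local measurements appear in [16]. Coded diffraction is the case where $A$ is the modulation matrix and $L=d$. There, $O(\log d)$ masks give injectivity [6] and convex recovery of a fixed signal [15]. A logarithmic lower bound for one mask distribution is obtained in [14] by comparing coordinate vectors, and our comparison of eigenvectors extends that idea. Our upper bound needs a uniform law of large numbers of the kind that Cherapanamjeri and Nelson [11] proved for randomized Hadamard transforms with $O(\log^5d)$ blocks. We follow them in revealing the large coordinates of a signal first, and combine this with the transportation method of Marton [19] and Talagrand [22].

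Section 2 introduces $T_\gamma$ and $m_\gamma$ and collects facts on almost unitary matrices. Section 3 derives the necessary conditions, and Section 4 analyzes Gaussian sampling vectors. The main theorems and their consequences are proved in Section 5.

## 2 Preliminaries

Throughout, $d\ge2$, $\langle x,y\rangle=y^*x$, and $B:=A^*$, so that $\mathcal Ox=(\Phi^*B^\ell x)_{\ell=0}^{L-1}$. The letters $c,C$ denote positive absolute constants that may change from line to line. Subscripts indicate dependence on a parameter. We write $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms. In a standard Gaussian vector or matrix, the real and imaginary parts of all entries are independent $N(0,1/2)$ variables.

### 2.1 Condition Numbers

In (1.1), we have $\beta=\|\mathcal O\|$, and $y=0$ gives $\|\mathcal Ox\|\ge\alpha\|x\|$. The lower constant is determined by orthogonal pairs.

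**Lemma 2.1** (Orthogonal reduction, [3, Theorem 1.1]). *For every linear map $\mathcal O\colon\mathbb C^d\to\mathbb C^N$, the optimal $\alpha$ in (1.1) is the minimum of $\||\mathcal Ox|-|\mathcal Oy|\|$ over all $x\perp y$ with $\|x\|^2+\|y\|^2=1$.*

The quantity that we want to determine is
$$K_\kappa(A,L):=\min\big\{K:\ \operatorname{cond}(A,\Phi,L')\le\kappa\text{ for some }\Phi\in\mathbb C^{d\times K}\text{ and }L'\le L\big\},$$
where $\min\emptyset=\infty$. Thus $L$ is the available time, and the observation may be stopped early.

### 2.2 Coherence Time and Angular Multiplicity

For real $t\ge1$, let $m(A,t)$ be the largest number of eigenvalues of $A$ in a closed sector with vertex $0$ and opening angle $2\pi/t$. Eigenvalues are counted with algebraic multiplicity. We have $m(A,1)=d$, $m(A^*,t)=m(A,t)$, and
$$m(A,t)\le m(A,s)\le\lceil t/s\rceil\,m(A,t)\qquad(1\le s\le t).\tag{2.1}$$
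For $\gamma\ge2$, the *coherence time* $T_\gamma=T_\gamma(A,L)$ is the largest $T\le L$ such that all singular values of $A^0,\dots,A^{T-1}$ lie in $[1/\gamma,\gamma]$. The *angular multiplicity* is $m_\gamma:=m(A,T_\gamma)$.

A long coherence time makes $B$ almost unitary in a suitable norm. This is a finite-time version of the averaging argument of Sz.-Nagy [21].

**Lemma 2.2** (Renorming). *Let $T=T_\gamma\ge2$ and $\delta:=2\log\gamma/(T-1)$. There is a matrix $S$ with $\|S\|\|S^{-1}\|\le\sqrt3\,\gamma^2$ such that all singular values of $SBS^{-1}$ lie in $[e^{-\delta},e^\delta]$.*

*Proof.* For $\ell\in\mathbb Z$, we have $\|B^\ell\|\le\gamma^{\lceil|\ell|/(T-1)\rceil}\le\gamma e^{\delta|\ell|/2}$. Define a positive definite $S$ by
$$\|Sx\|^2:=\sum_{\ell\in\mathbb Z}e^{-2\delta|\ell|}\|B^\ell x\|^2.$$
Shifting the index gives $\|SB^{\pm1}x\|\le e^\delta\|Sx\|$. For unit vectors $x$,
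$$\gamma^{-2}\coth(3\delta/2)\le\|Sx\|^2\le\gamma^2\coth(\delta/2).$$
The claim follows from $\tanh3u\le3\tanh u$ for $u\ge0$. ∎

### 2.3 Almost Unitary Matrices

In this subsection, $0<\delta\le1$, and all singular values of $M\in\mathbb C^{d\times d}$ lie in $[e^{-\delta},e^\delta]$. The moduli of the eigenvalues then lie in the same interval. The next two lemmas replace the spectral theorem, which is not available for $M$.

**Lemma 2.3** (Slow subspaces). *There is a unimodular $\omega$ such that, for every $n\ge1$, the inequality $\|(M-\omega I)^nx\|\le(8\delta)^n\|x\|$ holds on a subspace of dimension at least $m(M,1/\delta)/2$.*

*Proof.* Put $q:=m(M,1/\delta)$. Let $\lambda_1,\dots,\lambda_q$ be the eigenvalues in a maximizing sector, and let $\omega$ lie on its bisector. Then $|\lambda_j-\omega|\le e^\delta-1+\pi\delta\le5\delta$.

Let $M_0$ be the restriction of $M$ to the sum of the corresponding generalized eigenspaces. Its singular values $\sigma_j$ lie in $[e^{-\delta},e^\delta]$ and satisfy $\prod\sigma_j=\prod|\lambda_j|$. With $h(u):=u-1-\log u\ge0$, this gives
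$$\sum_j\sigma_j^2-\sum_j|\lambda_j|^2=\sum_jh(\sigma_j^2)-\sum_jh(|\lambda_j|^2)\le q(e^{2\delta}-1-2\delta)\le5q\delta^2.$$
The left-hand side is the squared Frobenius norm of the off-diagonal part of a Schur form of $M_0$. Hence $N:=M_0-\omega I$ satisfies $\|N\|_F^2\le30q\delta^2$.

Let $p:=\lceil q/2\rceil$. The norm of a $p$th exterior power is the product of the $p$ largest singular values. By the inequality of arithmetic and geometric means, the $p$th largest singular value of $N^n$ therefore satisfies
$$\sigma_p(N^n)^p\le\|{\wedge^p}N\|^n\le\big(\|N\|_F^2/p\big)^{pn/2}\le(8\delta)^{pn}.$$
The last $q-p+1\ge q/2$ right singular vectors of $N^n$ span the required subspace. ∎

**Lemma 2.4** (Polar factor). *The unitary polar factor $U$ of $M$ satisfies $\|M-U\|\le2\delta$ and $m(U,1/\delta)\le C\,m(M,1/\delta)$.*

*Proof.* First, $\|M-U\|\le e^\delta-1\le2\delta$. Suppose that $U$ has $p$ eigenvalues in a sector of angle $2\pi\delta$ whose bisector contains the unimodular number $\omega$. Put $z:=e^{2\delta}\omega$ and $R:=(zI-M)^{-1}$. On the span of the corresponding eigenvectors of $U$, we have $\|(zI-M)x\|\le12\delta\|x\|$. Thus $\|R\|_F^2\ge p/(12\delta)^2$.

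Let $\lambda_1,\dots,\lambda_d$ be the eigenvalues of $M$. Taking traces in the identity
$$R^*(|z|^2I-M^*M)R=zR+\bar zR^*-I,$$
we obtain
$$(e^{4\delta}-e^{2\delta})\|R\|_F^2\le\sum_j\frac{|z|^2-|\lambda_j|^2}{|z-\lambda_j|^2}\le(e^{4\delta}-e^{-2\delta})\sum_j|z-\lambda_j|^{-2}.$$
Hence $\|R\|_F^2\le3\sum_j|z-\lambda_j|^{-2}$.

If $\theta_j\in[0,\pi]$ is the angle between $z$ and $\lambda_j$, then $|z-\lambda_j|\ge c(\delta+\theta_j)$. Each interval of length $\delta$ contains at most $2m(M,1/\delta)$ of the $\theta_j$. Summation gives $\|R\|_F^2\le C\delta^{-2}m(M,1/\delta)$, and so $p\le C\,m(M,1/\delta)$. ∎

## 3 Stable Dynamical Frames

In this section, $A$, $\Phi$ and $L$ are arbitrary with $\operatorname{cond}(A,\Phi,L)\le\gamma/2$. We scale $\Phi$ so that $\beta=1$ and $\alpha\ge2/\gamma$, and we put $T:=T_\gamma(A,L)$. For a set $\mathcal I$ of times, $\|\mathcal Ox\|_{\mathcal I}$ is the norm of the samples taken at these times.

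Almost disjointly supported measurements are a known obstruction to stability [5, 13]. In dynamical sampling, this means that one short-lived signal forces all signals to be visible during its lifetime.

**Lemma 3.1** (Common window). *There is a set $\mathcal I\subset\{0,\dots,L-1\}$ of $T$ consecutive times such that $\|\mathcal Oy\|_{\mathcal I}\ge\|y\|/\gamma$ for all $y\in\mathbb C^d$.*

*Proof.* The case $T=L$ is clear. Otherwise, $B^T$ has a singular value outside $[1/\gamma,\gamma]$, which leaves two possibilities.

- There is a unit vector $x$ with $\|B^Tx\|<1/\gamma$. Take $\mathcal I:=\{0,\dots,T-1\}$. The samples of $x$ outside $\mathcal I$ are samples of $B^Tx$.
- There is a unit vector $x=B^Tw$ with $\|w\|<1/\gamma$. Take $\mathcal I:=\{L-T,\dots,L-1\}$. The samples of $x$ outside $\mathcal I$ are samples of $w$.

In both cases, $\|\mathcal Ox\|_{\mathcal I^c}\le1/\gamma$. Let $y$ be a unit vector, with its phase chosen so that $\langle x,y\rangle$ is real. Then $x+y\perp x-y$ and $\operatorname{dist}(x+y,x-y)=2$. We apply (1.1) to this pair and use $\big||a+b|-|a-b|\big|\le2\min(|a|,|b|)$. This yields
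$$\frac4{\gamma^2}\le\big\|\min(|\mathcal Ox|,|\mathcal Oy|)\big\|^2\le\|\mathcal Oy\|_{\mathcal I}^2+\frac1{\gamma^2}.\qquad∎$$

The lemma implies $d\le KT$. If $T-1<2\log\gamma$, then $d\le CK\log\gamma$, and both theorems below follow at once. In their proofs, we may therefore assume
$$\delta:=\frac{2\log\gamma}{T-1}\le1.\tag{3.1}$$
Note that then $1\le\delta T\le4\log\gamma$.

**Theorem 3.2** (Multiplicity bound). *We have $m_\gamma\le CK\log\gamma$. Under (3.1), we even have $m(A,1/\delta)\le CK\log\gamma$.*

*Proof.* By (2.1), it suffices to prove the second claim. Put $n:=\lceil120\log\gamma\rceil$, and suppose that $m(A,1/\delta)>2Kn$. By Lemmas 2.2 and 2.3, there are a unimodular $\omega$ and a subspace of dimension greater than $Kn$ on which
$$\|(B-\omega I)^nx\|\le\sqrt3\,\gamma^2(8\delta)^n\|x\|.$$
Let $a$ be the first time in $\mathcal I$. The subspace contains a unit vector $x$ for which the $\mathbb C^K$-valued sequence $f(i):=\bar\omega^i\,\Phi^*B^{a+i}x$ vanishes at $i=0,\dots,n-1$.

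Let $\Delta$ be the forward difference, and take norms of sequences over $0\le i<T$. Then
$$\|\Delta^nf\|=\|\mathcal O(B-\omega I)^nx\|_{\mathcal I}\le\sqrt3\,\gamma^2(8\delta)^n.$$
Since the first $n$ values of $f$ vanish, summing $n$ times gives
$$f(i)=\sum_{j=0}^{i-n}\binom{i-1-j}{n-1}\Delta^nf(j).$$
Young's inequality now yields
$$\|f\|\le\binom{T-1}{n}\|\Delta^nf\|\le\Big(\frac{e(T-1)}n\Big)^n\|\Delta^nf\|.$$
With Lemma 3.1 and $16e^2<120$, we arrive at
$$\frac1\gamma\le\|f\|\le\sqrt3\,\gamma^2\Big(\frac{16e\log\gamma}{n}\Big)^n\le\sqrt3\,\gamma^2e^{-n}\le\sqrt3\,\gamma^{-118}.$$
This is impossible for $\gamma\ge2$. ∎

The second obstruction comes from eigenvectors. Their normalized phaseless samples depend on only $K$ real parameters, however long they are observed.

**Theorem 3.3** (Dimension bound). *We have $d\le(C\gamma)^K\log^2\gamma$.*

*Proof.* Let $\lambda$ be an eigenvalue of $B$, and put $s:=\log|\lambda|$. By Lemma 2.2, $|s|\le\delta$. Choose an eigenvector $x_\lambda$ with $\|\mathcal Ox_\lambda\|=1$, so that $\|x_\lambda\|\ge1$. Then
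$$\mathcal Ox_\lambda=e_\lambda\otimes v_\lambda,$$
where $e_\lambda$ is the normalization of $(\lambda^\ell)_{\ell=0}^{L-1}$ and $v_\lambda\in\mathbb C^K$ is a unit vector. With $q:=e^{-2|s|}$, we have
$$\|e_\lambda\|_\infty^2=\frac1{\sum_{\ell<L}q^\ell}=1-q+\frac{q^L}{\sum_{\ell<L}q^\ell}\le g(s):=2|s|+\frac1L .$$
Lemma 3.1 gives $\gamma^{-2}\le Tg(s)$. Since $1/L\le\delta$, the number $s$ belongs to
$$\Sigma:=\{s\in\mathbb R:\ (\gamma^2T)^{-1}\le g(s)\le3\delta\}.$$

We next select many eigenvectors that are far apart. By Theorem 3.2, a greedy choice yields a set $\Lambda$ of at least $d/(CK\log\gamma)$ eigenvalues whose pairwise angles are at least $6\pi\delta$. Let $\lambda,\mu\in\Lambda$ be distinct, with angle $\theta\le\pi$. The sequence $|\lambda\mu|^\ell$ is monotone, so Abel summation gives
$$|\langle e_\lambda,e_\mu\rangle|\le\frac{\|e_\lambda\|_\infty\|e_\mu\|_\infty}{\sin(\theta/2)}\le\frac{3\pi\delta}\theta\le\frac12.$$
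Hence $\operatorname{dist}(x_\lambda,x_\mu)\ge\operatorname{dist}(\mathcal Ox_\lambda,\mathcal Ox_\mu)\ge1$, and (1.1) implies
$$\big\||e_\lambda|-|e_\mu|\big\|+\big\||v_\lambda|-|v_\mu|\big\|\ge2/\gamma.\tag{3.2}$$

It remains to count how many such pairs of moduli can exist. The vector $|e_\lambda|=:u(s)$ depends only on $s$. Differentiation shows that $\|u'(s)\|^2$ is the variance of $\ell$ under the probability weights $u_\ell(s)^2$. This variance is at most $L^2/4$, and for $s\ne0$ it equals
$$\frac1{4\sinh^2s}-\frac{L^2}{4\sinh^2(Ls)}\le\frac1{4s^2}.$$
Therefore $\|u'(s)\|\le3/(2g(s))$. The set $\Sigma$ consists of at most two intervals, and the total length of $u(\Sigma)$ is at most
$$\tfrac32\log(3\delta\gamma^2T)\le C\log\gamma.$$
So $u(\Sigma)$ is covered by $C\gamma\log\gamma$ sets of diameter less than $1/\gamma$. The unit sphere of $\mathbb R^K$ is covered by $2K(C\gamma)^{K-1}$ such sets. By (3.2), each product of two covering sets contains $(|e_\lambda|,|v_\lambda|)$ for at most one $\lambda\in\Lambda$. Thus $d\le CK^2(C\gamma)^K\log^2\gamma$, and the factor $CK^2$ can be absorbed into $C^K$. ∎

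## 4 Gaussian Dynamical Frames

We now show that the two obstructions of Section 3 are the only ones. A union bound over all signals is not available, because the samples of an eigenvector involve only $K$ random numbers. Instead, we reveal a worst signal one spectral block at a time. After each step, we move the corresponding block of $\Phi$ slightly so that it becomes Gaussian again.

We use Talagrand's inequality [22] in the following form. Let $\nu$ be the standard Gaussian measure on $\mathbb C^p$, and let $\rho$ be a probability density with respect to $\nu$. The Knothe–Rosenblatt map $\mathcal T$ transports $\rho\nu$ to $\nu$ and satisfies
$$\int\|z-\mathcal Tz\|^2\rho(z)\,d\nu(z)\le\int\rho\log\rho\,d\nu.\tag{4.1}$$
This map rearranges the real coordinates monotonically, one after another. It is built from conditional distribution functions, so it depends measurably on any parameters of $\rho$.

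**Lemma 4.1** (Adapted coupling). *Let $G_1,\dots,G_r$ be independent standard Gaussian vectors in $\mathbb C^p$, and let $\mathcal E$ be an event of probability $e^{-h}>0$ determined by them. Let $\mathcal Z$ be a finite set of labels, each carrying an index in $\{1,\dots,r\}$ and a weight in $[0,1]$. On $\mathcal E$, let $\zeta_1,\dots,\zeta_r$ be labels depending measurably on $G_1,\dots,G_r$. Assume that their indices $\xi_j$ are distinct, and that their weights satisfy $w_1\ge\dots\ge w_r$ and $\sum_jw_j\le1$. Put*
$$\mathcal F_j:=\sigma(\zeta_1,G_{\xi_1},\dots,\zeta_j,G_{\xi_j},\zeta_{j+1})\qquad(0\le j\le r),$$
*where $\zeta_{r+1}$ is omitted. Under $Q:=P(\,\cdot\mid\mathcal E)$, there are $\mathcal F_j$-measurable standard Gaussian vectors $G_j'$, independent of $\mathcal F_{j-1}$, such that*
$$\mathbb E_Q\sum_jw_j\|G_{\xi_j}-G_j'\|^2\le h+1+\log(r\,\#\mathcal Z).$$

*Proof.* For fixed values of the first $j$ labels, the corresponding Gaussian vectors have law $\nu^{\otimes j}$ under $P$. Under $Q$, the tuple $(\zeta_1,G_{\xi_1},\dots,\zeta_j,G_{\xi_j})$ therefore has a density bounded by $e^h$ with respect to the product of counting and Gaussian measures.

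This density factors as $\prod_{i\le j}\pi_i\rho_i$. Here $\pi_i$ is the conditional probability of $\zeta_i$ given the preceding entries, and $\rho_i$ is the conditional density of $G_{\xi_i}$ given $\mathcal F_{i-1}$. Evaluating at the random outcome, we get $\sum_{i\le j}\log(\pi_i\rho_i)\le h$ almost surely for every $j$. Since the weights decrease, summation by parts gives
$$\sum_jw_j\log\rho_j\le h+\sum_jw_j\log(1/\pi_j).$$
Put $R:=r\,\#\mathcal Z$. We have $\log(1/\pi_j)\le\log R+1/(R\pi_j)$ and $\mathbb E_Q[1/\pi_j]\le\#\mathcal Z$. The negative part of $\log\rho_j$ is integrable because $\mathbb E_Q[1/\rho_j]\le1$. Hence
$$\sum_j\mathbb E_Q[w_j\log\rho_j]\le h+\log R+1.$$
Let $G_j'$ be the image of $G_{\xi_j}$ under the Knothe–Rosenblatt map of its conditional law given $\mathcal F_{j-1}$. The conditional law of $G_j'$ is then $\nu$. Since $w_j$ is $\mathcal F_{j-1}$-measurable, (4.1) finishes the proof. ∎

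We call $\psi\colon\mathbb C^2\to\mathbb R$ a *test function* if
$$|\psi(u)-\psi(v)|\le(1+\|u\|+\|v\|)\,\|u-v\|\qquad(u,v\in\mathbb C^2).$$
Its standard Gaussian mean is denoted by $\bar\psi$.

**Theorem 4.2** (Uniform Gaussian statistics). *For every $\varepsilon\in(0,1]$, there are $\eta\in(0,1]$ and $C_\varepsilon$ with the following property. Let $\|A-U\|\le\eta/L$ for a unitary $U$, and let $\Phi\in\mathbb C^{d\times K}$ be standard Gaussian with $K\ge C_\varepsilon(m(U,L)+\log d)$. For each test function $\psi$, with probability at least $1-e^{-K/C_\varepsilon}$,*
$$\Big|\frac1{KL}\sum_{\ell,k}\psi(X^*A^\ell\phi_k)-\bar\psi\Big|\le\varepsilon\qquad\text{for all }X\in\mathbb C^{d\times2}\text{ with }X^*X=I.$$

*Proof.* We take $\eta:=c\varepsilon$ with a small absolute constant $c$, and put $\tau:=\eta^3$ and $m:=m(U,L)$.

For an array $Y=(Y_\ell)_{\ell=0}^{L-1}$ of $2\times K$ matrices, let $\Psi(Y)$ be the average of $\psi$ over its $KL$ columns. Let $\|Y\|_{\rm av}^2$ be the average of their squared norms. By the Cauchy–Schwarz inequality,
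$$|\Psi(Y)-\Psi(Y')|\le(1+\|Y\|_{\rm av}+\|Y'\|_{\rm av})\,\|Y-Y'\|_{\rm av}.\tag{4.2}$$

*Step 1: Spectral blocks.* Let $n:=\lceil L/\eta\rceil$. Move each eigenvalue of $U$ to a nearest $n$th root of unity. The resulting unitary $U_0$ satisfies $\|A-U_0\|\le5\eta/L$. It has distinct eigenvalues $\omega_1,\dots,\omega_r$, where $r\le d$, and its eigenspaces have dimension at most $m(U,n)\le m$.

Use orthonormal coordinates in each eigenspace, and pad them to length $m$, with zeros for $X$ and with independent Gaussians for $\Phi$. We obtain blocks $X_\xi\in\mathbb C^{m\times2}$ and independent standard Gaussian blocks $G_\xi\in\mathbb C^{m\times K}$ such that
$$X^*U_0^\ell\Phi=Y_\ell(X):=\sum_{\xi=1}^r\omega_\xi^\ell X_\xi^*G_\xi.$$
The last expression defines $Y(X)$ for all $X\in\mathbb C^{rm\times2}$. Extending the time sum to a full period $n$ shows that, for all $D_\xi\in\mathbb C^{2\times K}$,
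$$\Big\|\Big(\sum_\xi\omega_\xi^\ell D_\xi\Big)_\ell\Big\|_{\rm av}^2\le\frac2{\eta K}\sum_\xi\|D_\xi\|_F^2.\tag{4.3}$$

*Step 2: Discretization.* Take a $\tau/3$-net of the Frobenius unit sphere of $\mathbb C^{m\times2}$ with at most $(1+6/\tau)^{4m}$ elements. Multiply it by all multiples of $\tau/(3\sqrt d)$ in $[0,\sqrt2]$. The resulting set $\mathcal N$ satisfies $\log\#\mathcal N\le C_\tau(m+\log d)$. It approximates each block $Z$ with $\|Z\|_F\le\sqrt2$ up to the error $\frac\tau3(\|Z\|_F+d^{-1/2})$.

Let $\mathcal X$ be the finite set of matrices in $\mathbb C^{rm\times2}$ with blocks in $\mathcal N$ and both singular values in $[1-2\tau,1]$. If $X^*X=I$, approximating the blocks of $(1-\tau)X$ causes a total error of at most $\tau$. This yields $\tilde X\in\mathcal X$ with $\|X-\tilde X\|_F\le3\tau$.

*Step 3: Coupling.* Let $\mathcal E$ be the event that $\Psi(Y(X))>\bar\psi+60\eta$ for some $X\in\mathcal X$. We claim that $P(\mathcal E)<e^{-\tau K}$.

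Suppose otherwise. On $\mathcal E$, let $X$ be the first such matrix in a fixed enumeration. Order its blocks by decreasing norm, breaking ties by index. Apply Lemma 4.1 to the labels $\zeta_j:=(\xi_j,X_{\xi_j})\in\{1,\dots,r\}\times\mathcal N$ with weights $w_j:=\|X_{\xi_j}\|_F^2/2$. If $C_\varepsilon$ is large enough, we obtain
$$\mathbb E_Q\sum_jw_j\|G_{\xi_j}-G_j'\|_F^2\le\tau K+1+\log(d^2\,\#\mathcal N)\le2\tau K.$$
With a further independent standard Gaussian $G_0\in\mathbb C^{2\times K}$, define
$$Y_\ell':=\sum_{j=1}^r\omega_{\xi_j}^\ell X_{\xi_j}^*G_j'+(I-X^*X)^{1/2}G_0.$$
By (4.3) and $\operatorname{tr}(I-X^*X)\le8\tau$,
$$\mathbb E_Q\|Y(X)-Y'\|_{\rm av}^2\le16\tau/\eta+16\tau\le32\eta^2.\tag{4.4}$$

Every column $y$ of $Y'$ is exactly standard Gaussian under $Q$. To see this, fix $t\in\mathbb C^2$ and write $\operatorname{Re}(t^*y)=Z_1+\dots+Z_{r+1}$ according to the definition of $Y'$. Given $\mathcal F_{j-1}$, the variable $Z_j$ is centered normal with variance
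$$v_j=\tfrac12\|X_{\xi_j}t\|^2\quad(j\le r),\qquad v_{r+1}=\tfrac12\big(\|t\|^2-\|Xt\|^2\big).$$
The partial products of $\exp(\mathrm iZ_j+v_j/2)$ thus form a bounded martingale with mean one. The sum $\sum_jv_j=\|t\|^2/2$ is deterministic. Hence $\mathbb E_Qe^{\mathrm i\operatorname{Re}(t^*y)}=e^{-\|t\|^2/4}$, as asserted.

It follows that $\mathbb E_Q\Psi(Y')=\bar\psi$ and $\mathbb E_Q\|Y'\|_{\rm av}^2=2$. Now (4.2) and (4.4) give
$$\mathbb E_Q\Psi(Y(X))\le\bar\psi+(1+2\sqrt2+\sqrt{32}\,\eta)\sqrt{32}\,\eta\le\bar\psi+60\eta.$$
This contradicts the choice of $X$ and proves the claim.

*Step 4: Removing the approximations.* Apply Step 3 to the test functions $\psi$, $-\psi$ and $\|\cdot\|^2$. Since $K\ge m$, each block also satisfies $\|G_\xi\|\le C\sqrt K$ with probability at least $1-e^{-K}$, see [23, Theorem 4.4.5]. The total failure probability is at most $3e^{-\tau K}+de^{-K}$, which is below $e^{-K/C_\varepsilon}$ for large $C_\varepsilon$.

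Outside the failure event, let $X^*X=I$, and take $\tilde X$ from Step 2. Then (4.3) gives $\|Y(X)-Y(\tilde X)\|_{\rm av}\le C\eta$. For small $\eta$, we conclude from (4.2) that
$$\|Y(X)\|_{\rm av}\le2\qquad\text{and}\qquad|\Psi(Y(X))-\bar\psi|\le C\eta.$$
Every unit vector is a column of such an $X$. Hence $\|Y(Z)\|_{\rm av}\le2\|Z\|_F$ for all $Z\in\mathbb C^{d\times2}$.

Finally, put $V_j^*:=X^*A^j(A-U_0)$. For $j<L$, we have $\|A^j\|\le e^\eta$ and so $\|V_j\|_F\le C\eta/L$. Telescoping gives
$$X^*A^\ell\Phi-Y_\ell(X)=\sum_{j<\ell}Y_{\ell-1-j}(V_j).$$
The right-hand side is a sum of fewer than $L$ shifted and truncated arrays $Y(V_j)$, so its $\|\cdot\|_{\rm av}$-norm is at most $C\eta$. One more application of (4.2) bounds the total error by $C\eta\le\varepsilon$. ∎

The theorem controls the condition number. It also controls the $\ell^1$ version of PhaseLift introduced by Candès and Li [10].

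**Corollary 4.3** (Stable recovery). *For every $\kappa>\kappa_0$, there are $\eta_\kappa\in(0,1]$ and $C_\kappa$ with the following property. Let $\|A-U\|\le\eta_\kappa/L$ for a unitary $U$, and let $\Phi$ be standard Gaussian with $K\ge C_\kappa(m(U,L)+\log d)$. With probability at least $1-e^{-K/C_\kappa}$, both of the following hold.*

(i) *We have $\operatorname{cond}(A,\Phi,L)\le\kappa$.*

(ii) *Put $a_{\ell k}:=A^\ell\phi_k$. For all $x\in\mathbb C^d$ and all real data $b=|\mathcal Ox|^2+e$, every minimizer $\hat Z$ of $\sum_{\ell,k}|a_{\ell k}^*Za_{\ell k}-b_{\ell k}|$ over $Z\succeq0$ satisfies*
$$\|\hat Z-xx^*\|_*\le\frac{50}{KL}\|e\|_1.$$

*Proof.* The functions
$$|u_1|^2,\qquad|u_1||u_2|,\qquad e^{-|u_1|^2}\min(|u_2|^2,\log4),\qquad e^{-|u_1|^2}|u_1|^2$$
are constant multiples of test functions. Their Gaussian means are $1$, $\pi/4$, $3/8$ and $1/4$. By Theorem 4.2, we may assume that their four averages are within $\varepsilon$ of these values for all orthonormal pairs. Here $\varepsilon\le1/200$ is chosen so that $1+\varepsilon\le\kappa^2(1-\pi/4-2\varepsilon)$.

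(i) We have $\beta^2\le(1+\varepsilon)KL$. If $x\perp y$ and $\|x\|^2+\|y\|^2=1$, then
$$\frac1{KL}\big\||\mathcal Ox|-|\mathcal Oy|\big\|^2\ge1-\varepsilon-2\|x\|\|y\|\Big(\frac\pi4+\varepsilon\Big)\ge1-\frac\pi4-2\varepsilon.$$
Lemma 2.1 gives the claim.

(ii) The matrix $H:=\hat Z-xx^*$ has at most one negative eigenvalue. Let $p$ and $q$ be the traces of its positive and negative parts, and let $\Gamma$ be the average of $|a_{\ell k}^*Ha_{\ell k}|$. Expanding $H$ in its eigenvectors gives
$$\Gamma\ge|p-q|-\varepsilon(p+q).$$
If $q>0$, let $v$ be a unit eigenvector for the negative eigenvalue. Averaging $e^{-|v^*a_{\ell k}|^2}a_{\ell k}^*Ha_{\ell k}$ gives
$$\Gamma\ge\tfrac38p-\tfrac14q-\varepsilon(p+q).$$
Combining the two bounds with weights $5/21$ and $16/21$ yields $\Gamma\ge(1/21-\varepsilon)(p+q)\ge\|H\|_*/25$. If $q=0$, the first bound alone gives this. By minimality, $\Gamma\le2\|e\|_1/(KL)$. ∎

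## 5 Stable Phase Retrieval in Dynamical Sampling

**Theorem 5.1** (Arbitrary systems). *There are absolute constants $c,C>0$ such that, for all $A\in\mathbb C^{d\times d}$, $L\ge1$ and $\gamma\ge2$,*
$$K_{\gamma/2}(A,L)\ge c\,\frac{m_\gamma+\log d}{\log\gamma}\qquad\text{and}\qquad K_{4\gamma^2}(A,L)\le C\,(m_\gamma\log\gamma+\log d).$$
*Consequently, a sequence of systems $(A_d,L_d)$ allows phase retrieval with bounded condition number from $O(k_d)$ sampling vectors if and only if $m_\gamma+\log d=O(k_d)$ for some fixed $\gamma$.*

*Proof.* Let $\operatorname{cond}(A,\Phi,L')\le\gamma/2$ with $L'\le L$. Since $T_\gamma(A,L')\le T_\gamma(A,L)$, Theorem 3.2 and (2.1) give $m_\gamma\le CK\log\gamma$. Theorem 3.3 gives $\log d\le CK\log\gamma$. This proves the lower bound.

For the upper bound, we use Corollary 4.3 with $\kappa=2.3$. Put $\eta:=\eta_\kappa$, $T:=T_\gamma$ and $\delta:=2\log\gamma/(T-1)\in(0,\infty]$.

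If $\delta>\eta/2$, then $T\le C\log\gamma$, and (2.1) gives $d\le Tm_\gamma\le Cm_\gamma\log\gamma$. We take $L'=1$, so that $A$ plays no role. Corollary 4.3, applied to the identity matrix, shows that $Cd$ sampling vectors suffice.

If $\delta\le\eta/2$, take $S$ from Lemma 2.2, put $M:=SBS^{-1}$, and let $U$ be the polar factor of $M$. The horizon $L':=\lfloor\eta/(2\delta)\rfloor$ satisfies $\eta/(4\delta)\le L'\le1/\delta\le T\le L$. Lemma 2.4 and (2.1) give $\|M^*-U^*\|\le\eta/L'$ and
$$m(U^*,L')\le C\,m(U,1/\delta)\le C\,m(A,1/\delta)\le C\,m_\gamma\log\gamma.$$
Corollary 4.3 provides a matrix $\tilde\Phi$ with at most $C(m_\gamma\log\gamma+\log d)$ columns such that $\operatorname{cond}(M^*,\tilde\Phi,L')\le2.3$. For $\Phi:=S^*\tilde\Phi$, we have $\Phi^*B^\ell x=\tilde\Phi^*M^\ell Sx$. Therefore
$$\operatorname{cond}(A,\Phi,L')\le2.3\,\|S\|\|S^{-1}\|\le4\gamma^2.\qquad∎$$

The sampling vectors in this proof are Gaussian with an explicit covariance. The convex program in Corollary 4.3(ii) applies to them unchanged, because $Z\mapsto SZS^*$ preserves the positive semidefinite cone. Its error bound is multiplied by $\|S^{-1}\|^2$.

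For normal matrices, which include all convolutions, the two bounds hold at the same condition number, down to the universal limit $\kappa_0$.

**Theorem 5.2** (Normal systems). *For every $\kappa>\kappa_0$, there are $c_\kappa,C_\kappa>0$ such that, for all normal $A\in\mathbb C^{d\times d}$ and all $L\ge1$,*
$$c_\kappa\,(m_2+\log d)\le K_\kappa(A,L)\le C_\kappa\,(m_2+\log d).$$

*Proof.* Let $\sigma:=\max_j\big|\log|\lambda_j|\big|\in[0,\infty]$, where the $\lambda_j$ are the eigenvalues of $A$. Then
$$T_\gamma=\min\big(L,\,1+\lfloor\sigma^{-1}\log\gamma\rfloor\big).$$
Hence $T_2\le T_\gamma\le CT_2\log\gamma$, and $m_2\le Cm_\gamma\log\gamma$ by (2.1). The lower bound follows from Theorem 5.1 with $\gamma=2\kappa$.

Put $L':=\lfloor\eta_\kappa T_2/2\rfloor$. If $L'=0$, then $d\le T_2m_2\le2m_2/\eta_\kappa$, and sampling at time zero suffices as before. Otherwise, $T_2\ge2$. Let $U$ arise from $A$ by replacing each $\lambda_j$ with $\lambda_j/|\lambda_j|$. Then
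$$\|A-U\|\le2^{1/(T_2-1)}-1\le2/T_2\le\eta_\kappa/L',$$
and $m(U,L')=m(A,L')\le C_\kappa m_2$. Corollary 4.3 gives the upper bound. ∎

**Example 5.3** (Transport and diffusion). For the cyclic shift, Theorem 5.2 shows that $K_\kappa$ has order $d/L+\log d$. Time replaces space at the optimal rate, with $O(d)$ samples in total, until $L\approx d/\log d$. Longer observation saves only a constant factor.

If all eigenvalues of $A$ are real and non-negative, then $m_\gamma=d$. Theorem 3.2 gives
$$\operatorname{cond}(A,\Phi,L)\ge\tfrac12e^{cd/K}$$
for all $\Phi$ and $L$. This covers the full-spark frames with non-negative spectrum in [7]. With phases, the situation is different: for $A=\operatorname{diag}(1-2^{-j})_{j=1}^d$ and large $L$, one sampling vector yields frame bounds independent of $d$, see [1].

**Remark 5.4** (Dependence on $\gamma$). For non-normal matrices, Theorem 5.1 leaves a gap between the condition numbers $\gamma/2$ and $4\gamma^2$, which we do not claim to be optimal. However, no formula independent of the condition number can hold. Let $A$ be the cyclic shift conjugated by $\operatorname{diag}(R,1,\dots,1)$ with $R\ge10$, and let $L=d$. For $\kappa<R/2$, we have $T_{2\kappa}=1$, so $K_\kappa\ge d$ by Lemma 3.1. On the other hand, $T_R=d$ and $m_R=2$, so $K_{4R^2}\le C\log(Rd)$.

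We finally fix the number of sampling vectors and optimize over everything else. The construction uses the orthogonality of products of characters, as in the examples of Christ, Pineau and Taylor [12].

**Theorem 5.5** (Few sampling vectors). *Let $\kappa(d,K)$ be the infimum of $\operatorname{cond}(A,\Phi,L)$ over all $A\in\mathbb C^{d\times d}$, $\Phi\in\mathbb C^{d\times K}$ and $L\ge1$. For all $d\ge2$ and $K\ge1$,*
$$c\,\Big(\frac d{\log^2d}\Big)^{1/K}\le\kappa(d,K)\le C\,d^{1/K}.$$

*Proof.* Let $\gamma:=2\operatorname{cond}(A,\Phi,L)$. If $\gamma\ge d$, the lower bound is immediate. Otherwise, Theorem 3.3 gives $d\le(C\gamma)^K\log^2d$. It remains to prove the upper bound.

*Step 1: Separated profiles.* Fix $(a,s)\in[1,2]^K\times[0,1]$ and $\eta>0$. Consider the points $(a',s')$ of this cube for which $|s'-s|<\eta$ and $a'$ has distance less than $\eta\sqrt K$ from the line $\mathbb Ra$. The vectors $a'$ lie in a cylinder of length $\sqrt K$ and radius $\eta\sqrt K$. So these points have total volume at most $(C\eta)^K$.

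For $\eta:=cd^{-1/K}$, we can thus choose $(a_1,s_1),\dots,(a_d,s_d)$ successively, each outside the sets belonging to its predecessors. Define
$$w_j(k,t):=a_{jk}\,e^{s_jt}\in[1,2e]$$
on $\{1,\dots,K\}\times[0,1]$, equipped with the uniform probability measure.

For $i\ne j$, either $a_i$ and $a_j$ enclose an angle of at least $\eta/2$, or $|s_i-s_j|\ge\eta$. In the second case, $e^{s_it}$ and $e^{s_jt}$ enclose an angle of at least $c\eta$ in $L^2[0,1]$, because $s\mapsto\log\int_0^1e^{st}dt$ is strongly convex on $[0,2]$. Cosines multiply under tensor products, so
$$\|pw_i+qw_j\|_{L^2}\ge c\eta\sqrt{p^2+q^2}\qquad(p,q\in\mathbb R,\ i\ne j).\tag{5.1}$$

*Step 2: The system.* Choose multiplicatively independent unimodular numbers $\omega_1,\dots,\omega_d$. Put
$$B:=\operatorname{diag}\big(e^{s_j/(2L)}\omega_j\big)_{j=1}^d\qquad\text{and}\qquad\Phi:=\big(\sqrt{a_{jk}}\big)_{j,k}.$$
For $z$ in the torus $\mathbb T^d$, let
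$$f_x(k,t,z):=\sum_jx_j\sqrt{w_j(k,t)}\,z_j.$$
The entries of $\mathcal Ox$ are the values of $f_x$ at $t=\ell/L$ and $z=(\omega_j^\ell)_j$. By Weyl's criterion, these points equidistribute in $[0,1]\times\mathbb T^d$ as $L\to\infty$. Hence
$$(KL)^{-1/2}\big\||\mathcal Ox|-|\mathcal Oy|\big\|\to\big\||f_x|-|f_y|\big\|_{L^2},$$
and the convergence is uniform on bounded sets by equicontinuity. We have $\|f_x\|_{L^2}^2\le2e\|x\|^2$. By Lemma 2.1, it therefore suffices to show that $\||f_x|-|f_y|\|_{L^2}\ge c\eta$ whenever $x\perp y$ and $\|x\|^2+\|y\|^2=1$.

*Step 3: The lower Lipschitz bound.* Put $H:=xx^*-yy^*$ and
$$F:=|f_x|^2-|f_y|^2=\sum_{i,j}H_{ij}\sqrt{w_iw_j}\,z_i\bar z_j.$$
Let $D$ be the diagonal part of $H$, and let $\rho:=\|H-D\|_F$. Orthogonality of characters gives
$$\|F\|_{L^2}^2\ge\rho^2+\Big\|\sum_jH_{jj}w_j\Big\|_{L^2}^2.$$
Let $D_2$ retain the two entries of $D$ of largest modulus. Since $H$ has rank at most two, the Eckart–Young theorem gives $\|D-D_2\|_F\le\rho$. Thus $H-D_2$ has Frobenius norm at most $2\rho$ and rank at most four. Its nuclear norm, and hence the $\ell^1$ norm of its diagonal, is at most $4\rho$. From (5.1) and $\|H\|_F\ge2^{-1/2}$, we obtain
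$$\Big\|\sum_jH_{jj}w_j\Big\|_{L^2}\ge c\eta\,(2^{-1/2}-2\rho)-8e\rho.$$
The last two displays imply $\|F\|_{L^2}\ge c\eta$.

Now fix $(k,t)$, and take norms over $z$ only. Replacing each $z_j$ by $\epsilon_jz_j$ with independent random signs makes $F$ a polynomial of degree two in the signs. By Bonami's inequality [9], the $L^4$ norm of such a polynomial is at most three times its $L^2$ norm. This gives $\|F\|_4\le3\sqrt2\,\|F\|_2$. The inequalities of Hölder and Cauchy–Schwarz then yield
$$\|F\|_2\le18\|F\|_1\le18\,\big\||f_x|+|f_y|\big\|_2\,\big\||f_x|-|f_y|\big\|_2\le C\,\big\||f_x|-|f_y|\big\|_2.$$
Squaring and integrating over $(k,t)$ completes the proof. ∎

**Corollary 5.6** (Polarization). *Let $L\ge2$ and $J\ge0$, and consider the measurements of [7],*
$$\big\{|\langle x,A^\ell\phi\rangle|\big\}_{\ell=0}^{L-1}\ \cup\ \big\{|\langle x,A^\ell(\phi+e^{\mathrm i\alpha_k}A^j\phi)\rangle|\big\}_{\ell=0,\,k=1,\,j=1}^{L-2,\,2,\,J+1}.$$
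*For all $A$, $\phi$, $\alpha_1$, $\alpha_2$ and $L$, their condition number is at least $c\,(d/\log^2d)^{1/(2J+4)}$. In particular, a bounded condition number requires $J$ to grow at least like $\log d$.*

*Proof.* Use the $2J+4$ sampling vectors $\phi$, $A\phi$ and $\phi+e^{\mathrm i\alpha_k}A^j\phi$ with horizon $L-1$. They produce exactly the given measurements, each once or twice. The repetitions increase the condition number by a factor of at most $\sqrt2$, and Theorem 5.5 applies. ∎
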